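# On the metastability of the Sakawa–Shindo algorithm in stochastic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the Sakawa–Shindo algorithm takes to leave a local minimizer of a deterministic control problem once a small noise of intensity $\nu$ is added to the dynamics. We assume deterministic coefficients with bounded derivatives, an uncontrolled volatility and a compact convex control set. If the steps are small and the initial control is uniformly close to a local minimizer satisfying a second order sufficient condition, the iterates remain close to it for at least $e^{\kappa/\nu}$ iterations. For a scalar model with a threshold reward and steps bounded away from zero, the iterates started at the local minimizer do reach the global one. In the limit of a sharp threshold we find the exact exponential order of their escape time. It is given by the wave speeds of a nonlocal Burgers equation.

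## 1. Introduction

This work concerns the algorithm of Sakawa and Shindo [18], studied by Bonnans [4] for deterministic problems, and by Mazliak [16] and Bonnans, Gianatti and Silva [5] for stochastic ones. We examine its behaviour on nonconvex problems with small noise.

Let $W$ be an $m$-dimensional Brownian motion, let $(\mathcal F_t)_{t\le T}$ be its augmented filtration, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Let $\mathcal U$ be the set of progressively measurable processes with values in a nonempty compact convex set $U_{ad}\subset\mathbb R^r$. Given $\nu\in[0,1]$, we minimize over $\mathcal U$ the cost
$$J_\nu(u)=\mathbb E\Big[\int_0^T\ell(y,u,t)\,dt+g(y(T))\Big],\tag{1.1}$$
where
$$dy=f(y,u,t)\,dt+\sqrt\nu\,\sigma(y,t)\,dW,\qquad y(0)=y_0\in\mathbb R^n.\tag{1.2}$$
Since $\sigma$ is not controlled, we can work with the Hamiltonian $H(y,u,p,t)=\ell(y,u,t)+p\cdot f(y,u,t)$. The adjoint state $(p,q)$ solves
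$$dp=-\Big[\nabla_yH(y,u,p,t)+\sqrt\nu\sum_{j=1}^mD_y\sigma_j(y,t)^\top q_j\Big]dt+q\,dW,\qquad p(T)=\nabla g(y(T)).\tag{1.3}$$

**Algorithm.** Choose $u^0\in\mathcal U$ and steps $\varepsilon_k>0$, and compute the state $y^0$ of $u^0$. For $k\geq1$:

1. Compute the adjoint state $p^{k-1}$ of $u^{k-1}$.
2. Find $u^k$, together with its state $y^k$, such that
$$u^k(t)=\operatorname*{argmin}_{z\in U_{ad}}\Big\{H(y^k(t),z,p^{k-1}(t),t)+\frac{|z-u^{k-1}(t)|^2}{2\varepsilon_k}\Big\}.\tag{1.4}$$

It is shown in [5] that for small steps the cost decreases and the first order condition holds asymptotically, and that in the convex case weak limit points are optimal. Without convexity, the method can stop at a nonglobal local minimizer of $J_0$. Noise is known to remove such points. If the noise is additive and nondegenerate and $H$ is strongly convex in $u$, then under the usual Lipschitz conditions the optimality system has only one solution for every $\nu>0$, by Delarue's theorem [7]. *How many iterations does the algorithm need in order to notice that the local minimizer has disappeared?*

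The state leaves a neighbourhood of the locally optimal path with probability $e^{-c/\nu}$, and one iteration amplifies errors by at most a constant factor. This suggests an answer of order $1/\nu$. It is also tempting to think that there is no barrier to cross, since (1.4) is a descent method.

We show that the number of iterations is nevertheless exponential. Theorem 4.3 proves, in any dimension, that a local minimizer satisfying a second order sufficient condition retains the iterates started near it for $e^{\kappa/\nu}$ steps. The reason is that a rare event spreads through the successive conditional expectations only polynomially in $k$ (Lemma 3.1).

In Section 5 we compute the exponent for the problem
$$dy=u\,dt+\sqrt\nu\,dW,\quad y(0)=0,\qquad J_\nu(u)=\mathbb E\Big[\int_0^T\tfrac12u^2dt-(y(T)-aT)^+\Big],\qquad 0<a<\tfrac12 .$$
Let the steps be bounded away from zero. As $T/\nu\to\infty$, the iterates started at $u\equiv0$ pass to $u\equiv1$ after $\exp\{(I(a)+o(1))T/\nu\}$ iterations, where
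$$I(a)=\sup_{c>0}\ c\,(a-v(c))\tag{1.5}$$
and $v(c)$ is the speed of a travelling wave of a nonlocal Burgers equation. We also prove that $I(a)$ is of order $a^3$ and that $I(1/2)=1/6$. Thus the exponent is not the Freidlin–Wentzell cost $a^2/2$ of reaching the threshold [10]. For a fixed smoothing of the terminal cost we obtain two-sided bounds, which show that the order $1/\nu$ of the exponent in Theorem 4.3 cannot be improved. We do not prove an upper bound on the escape time outside this model.

Let us compare with earlier work. For variants of (1.4), descent and asymptotic optimality conditions without convexity are established by Kerimkulov, Šiška and Szpruch [15], Ji and Xu [13], Sethi and Šiška [19], and Ji and Liu [12]. The last paper also contains an example of exact stagnation, caused by a controlled volatility. The rates towards the optimal value in [15, 19] require convexity. The linear rate of Reisinger, Stockinger and Zhang [17] concerns a feedback scheme and requires conditions such as a short horizon or strong convexity. Picard iterations for coupled forward-backward equations are in general guaranteed to converge only for short horizons or weak coupling [1, 3]. For uncoupled backward equations, lower bounds on their speed are given in [11]. To our knowledge, neither an exponential trapping time nor its exponent has been obtained for algorithms of this kind.

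Some of our ideas have relatives elsewhere. Lemma 3.1 resembles the critical path theorem of Kajii and Morris [14], which bounds the probability of events generated by iterated beliefs in a different information structure. The monotone iteration of Section 5 is similar to the iterated dominance of Burdzy, Frankel and Pauzner [6], and the threshold model to that of Delarue and Foguen Tchuendom [8]. The local comparison in Lemma 5.4 is in the spirit of Barles and Souganidis [2]. The common tool of our proofs is a sum of exponentials over all previous iterates, which reduces the history of the algorithm to a single scalar process.

Section 2 contains the assumptions, Section 3 the estimate on rare events, Section 4 the general lower bound and Section 5 the exact exponent.

## 2. Main assumptions

We write $\|\cdot\|$ for the norm of $L^2([0,T]\times\Omega)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the norms of $L^1(0,T)$, $L^\infty(0,T)$. We often omit the argument $t$.

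**(H1)** The maps $f,\sigma,\ell,g$ are deterministic and Borel. The maps $f,\ell,g$ are $C^2$ in $(y,u)$, and $\sigma$ is $C^1$ in $y$. On $\mathbb R^n\times U_{ad}\times[0,T]$, the first and second derivatives of $f,\ell,g$ are bounded, and so are $D_y\sigma$, $f(0,u,t)$, $\ell(0,u,t)$ and $\sigma(0,t)$.

Let $\mathcal U_0$ be the set of deterministic controls. For $u\in\mathcal U_0$, let $Y[u]$ and $P[u]$ be the state and the adjoint state when $\nu=0$. By Gronwall's lemma, $Y$ and $P$ are bounded, and Lipschitz from $L^1$ to $L^\infty$. The gradient $\nabla J_0(u)=\nabla_uH(Y[u],u,P[u])$ is therefore bounded, and
$$|\nabla J_0(u)(t)-\nabla J_0(u')(t)|\le C\big(|u(t)-u'(t)|+\|u-u'\|_1\big).\tag{2.1}$$
For $u\in\mathcal U$, the objects $Y[u]$, $P[u]$ and $\nabla J_0(u)$ are computed separately for each $\omega$. The first one is adapted, while the other two need not be.

**(H2)** There are $\bar u\in\mathcal U_0$ and $\gamma,\varrho>0$ such that
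$$\int_0^T\nabla J_0(u)\cdot(u-\bar u)\,dt\ge\gamma\int_0^T|u-\bar u|^2dt\qquad\text{if }u\in\mathcal U_0,\ \|u-\bar u\|_\infty\le\varrho .$$

We set $\bar y=Y[\bar u]$ and $\bar p=P[\bar u]$. In Sections 2 and 4, $C$ denotes constants depending only on the data in (H1)–(H2).

**Remark 2.1.** (i) Integration along segments shows that $\bar u$ minimizes $J_0$ among the controls in (H2). Conversely, (H2) follows from the classical sufficient conditions, namely stationarity and $L^2$-coercivity of the second variation, when the second derivatives of the data are continuous uniformly in $t$.

(ii) The driver in (1.3) is bounded by $C(1+|p|+|q|)$. Itô's formula for $e^{Ct}|p(t)|^2$ then gives, uniformly in $u$ and $\nu$,
$$|p(t)|^2+\mathbb E_t\int_t^T|q|^2ds\le C.\tag{2.2}$$
Hence for small $\varepsilon_k$ the function minimized in (1.4) is strongly convex and its minimizer is Lipschitz in $y^k(t)$. The algorithm is thus well defined, exactly as in [5, Section 3].

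## 3. Propagation of rare events

A scenario will be declared bad if it is exceptional from the start, or if along it the bad scenarios of the previous round looked likely for a substantial time. The next lemma controls this recursion.

**Lemma 3.1.** *Let $\delta>0$ and $B_0\in\mathcal F_T$, and define*
$$M^k(t)=\mathbb P(B_k|\mathcal F_t),\qquad B_{k+1}=B_0\cup\Big\{\int_0^TM^k\,dt>\delta\Big\}.\tag{3.1}$$
*The events $B_k$ increase with $k$. If $\mathbb P(B_0)<\pi\le1/e$, then for all $k\ge1$,*
$$\mathbb P(B_k)\le e\,\pi\,\big(e\,k\log(1/\pi)\big)^{T/\delta}.$$

*Proof.* Monotonicity follows by induction. Fix $k$, and put $\beta=\log(1/\pi)\geq1$ and $c=\delta^{-1}\log(e\beta k)$. The bounded martingale $N=M^0+\pi-\mathbb P(B_0)$ is bounded away from zero. Define
$$S^i(t)=\sum_{j=0}^{i-1}\exp\Big(c\int_0^tM^jds-c\delta\Big),\qquad Z^i(t)=e^{c(T-t)}\big(N(t)^{1/\beta}+S^i(t)\big)^\beta .$$
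We claim that $M^i\le Z^i$ for all $i$. This is clear for $i=0$. Suppose that it holds for all $j<i$. A left Riemann sum of an increasing function is at most its integral, so
$$\dot S^i=c\sum_{j<i}(S^{j+1}-S^j)M^j\le c\,e^{c(T-t)}\int_0^{S^i}(N^{1/\beta}+s)^\beta ds\le\frac c\beta\,(N^{1/\beta}+S^i)\,Z^i .$$
The function $x\mapsto(x^{1/\beta}+s)^\beta$ is concave, since its derivative is $(1+sx^{-1/\beta})^{\beta-1}$. By Itô's formula, the drift of $Z^i$ is at most $cZ^i(Z^i-1)$.

Fix $t$ and let $\tau=T\wedge\inf\{s\ge t:Z^i(s)\ge1\}$. Then $Z^i$ is a bounded supermartingale on $[t,\tau]$. If $Z^i(\tau)<1$, then $\tau=T$, $N(T)<1$ and $S^i(T)<1$, which excludes $B_i$. Hence $Z^i(t)\ge\mathbb E_tZ^i(\tau)\ge M^i(t)$, and the claim is proved. Finally,
$$\mathbb P(B_k)\le Z^k(0)=e^{cT}\Big(\frac1e+\frac1{e\beta}\Big)^\beta\le e\,\pi\,e^{cT}.\qquad\square$$

## 4. Metastability

In this section (H1)–(H2) are in force. We first localize (H2) in time. For $u\in\mathcal U_0$, let $\mu(u)$ be the Lebesgue measure of $\{t:|u(t)-\bar u(t)|>\varrho\}$.

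**Lemma 4.1.** (a) *For $u\in\mathcal U_0$, $w=u-\bar u$ and $t\in[0,T]$,*
$$\int_t^T\nabla J_0(u)\cdot w\,ds\ge\frac{3\gamma}4\int_t^T|w|^2ds-C\int_0^t|w|^2ds-C\mu(u).$$
(b) *For a.a. $t$ and all $z\in U_{ad}$ with $|z-\bar u(t)|<\varrho$,*
$$\nabla_uH(\bar y(t),z,\bar p(t),t)\cdot(z-\bar u(t))\ge\gamma|z-\bar u(t)|^2.$$

*Proof.* (a) Let $E=\{s>t:|w(s)|\le\varrho\}$, and let $u'$ equal $u$ on $E$ and $\bar u$ elsewhere. Then $\|u-u'\|_1\le\int_0^t|w|+C\mu(u)$. Applying (H2) to $u'$ and using (2.1), we get
$$\int_E\nabla J_0(u)\cdot w\ge\gamma\int_E|w|^2-C\Big(\int_0^t|w|+\mu(u)\Big)\int_E|w| .$$
The set $(t,T)\setminus E$ has measure at most $\mu(u)$, and all integrands are bounded. We conclude by Young's inequality.

(b) Fix $z\in U_{ad}$. Apply (H2) to the control equal to $z$ on $\{s\in[t,t+h]:|z-\bar u(s)|<\varrho\}$ and to $\bar u$ elsewhere. Its state and adjoint state differ from $\bar y,\bar p$ by $O(h)$. Dividing by $h$ and using Lebesgue's differentiation theorem gives the inequality for this $z$ and a.a. $t$. Now let $z$ range over a countable dense set and use continuity in $z$. $\square$

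Next we compare the noisy and noiseless systems. For $u\in\mathcal U$ with state $y$ and adjoint state $p$, set $\chi[u]=1\wedge\|y-Y[u]\|_\infty$.

**Lemma 4.2.** *There is $c_0>0$ such that, for all $u\in\mathcal U$, $\nu\in(0,1]$ and $s>0$,*
$$\mathbb P(\chi[u]>s)\le2ne^{-c_0s^2/\nu},\qquad \mathbb E\chi[u]^2\le C\nu,\tag{4.1}$$
$$|p(t)-\mathbb E_tP[u](t)|\le C\big(\mathbb E_t\chi[u]+\sqrt\nu\big).\tag{4.2}$$

*Proof.* Let $\tau$ be the minimum of $T$ and the first time at which $|y-Y[u]|=1$. Before $\tau$, the process $\sigma(y)$ is bounded by a constant. Gronwall's lemma gives $\chi[u]\le C\sqrt\nu\sup_t|\int_0^{t\wedge\tau}\sigma(y)dW|$, and (4.1) follows from the exponential martingale inequality.

Let $\hat p(t)=\mathbb E_tP[u](t)$. Since $u$ and $Y[u]$ are adapted and $H$ is affine in $p$,
$$\hat p(t)=\mathbb E_t\Big[\nabla g(Y[u](T))+\int_t^T\nabla_yH(Y[u],u,\hat p)\,ds\Big].$$
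For bounded $p,p'$, assumption (H1) gives
$$|\nabla_{(y,u)}H(y,z,p)-\nabla_{(y,u)}H(y',z,p')|\le C\big(1\wedge|y-y'|+|p-p'|\big),\tag{4.3}$$
and similarly for $\nabla g$. By (1.3) and (2.2), the process $\Delta=|p-\hat p|$ therefore satisfies
$$\Delta(s)\le C\,\mathbb E_s\Big[\chi[u]+\sqrt\nu+\int_s^T\Delta\Big].$$
Apply Gronwall's lemma backwards to $s\mapsto\mathbb E_t\Delta(s)$ on $[t,T]$. $\square$

**Theorem 4.3.** *Under* (H1)–(H2) *there exist $\varepsilon_0,\eta,\kappa,\nu_0,C>0$ with the following property. Let $0<\nu\le\nu_0$, let $0<\varepsilon_j\le\varepsilon_0$ for all $j$, and let $u^0\in\mathcal U$ satisfy $|u^0-\bar u|\le\eta$ for a.a. $(t,\omega)$. Then, for every $k\le e^{\kappa/\nu}$,*
$$\|u^k-\bar u\|^2\le\|u^0-\bar u\|^2\prod_{j=1}^k(1+\gamma\varepsilon_j)^{-1}+C\nu,\tag{4.4}$$
$$J_\nu(u^k)-\inf_{\mathcal U}J_\nu\ \ge\ J_0(\bar u)-\inf_{\mathcal U_0}J_0-C\sqrt\nu .\tag{4.5}$$

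*Proof.* Set $w^j=u^j-\bar u$, $\chi^j=\chi[u^j]$ and $G^j=\nabla_uH(y^j,u^j,p^{j-1})$. Define
$$Q^k(t)=\max_{j\le k}|w^j(t)|^2,\qquad R^k(t)=\int_0^tQ^k ds.$$
The process $G^j$ is bounded by a constant. Testing the optimality condition of (1.4) with $\bar u(t)$ and with $u^{j-1}(t)$ yields, for $\varepsilon_0$ small,
$$(w^j-w^{j-1}+\varepsilon_jG^j)\cdot w^j\le0,\qquad |w^j-w^{j-1}|\le\varepsilon_j|G^j|<\varrho/2 .\tag{4.6}$$

*Step 1: a conditional energy estimate.* Fix $t$, and put
$$e_j=\mathbb E_t\int_t^T|w^j|^2ds,\qquad d_j=\mathbb E_t\int_t^T|w^j-w^{j-1}|^2ds,$$
$$s_j=R^j(t)+\nu+\mathbb E_t\big[(\chi^j)^2+(\chi^{j-1})^2+\mu(u^j)\big].$$
Since $H$ is affine in $p$, we have $\mathbb E_s[\nabla J_0(u^j)(s)]=\nabla_uH(Y[u^j](s),u^j(s),\mathbb E_sP[u^j](s))$. By (4.2), (4.3) and the Lipschitz property of $P$,
$$\big|G^j(s)-\mathbb E_s[\nabla J_0(u^j)(s)]\big|\le C\,\mathbb E_s\big[\chi^j+\chi^{j-1}+\sqrt\nu+\|w^j-w^{j-1}\|_1\big].$$
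Moreover, $\mathbb E_t\|w^j-w^{j-1}\|_1^2\le C(R^j(t)+d_j)$. As $w^j$ is adapted, Lemma 4.1(a) and Young's inequality give
$$\mathbb E_t\int_t^TG^j\cdot w^j\,ds\ge\frac\gamma2e_j-Cd_j-Cs_j .$$
By (4.6), the left side is at most $-(e_j-e_{j-1}+d_j)/(2\varepsilon_j)$. Choose $\varepsilon_0$ so that $2C\varepsilon_0\le1$. Then $(1+\gamma\varepsilon_j)e_j\le e_{j-1}+C\varepsilon_js_j$, and by induction
$$e_k\le e_0\prod_{j=1}^k(1+\gamma\varepsilon_j)^{-1}+C\max_{1\le j\le k}s_j .\tag{4.7}$$

*Step 2: a pathwise estimate.* Let $K\ge1$ be an integer, let $0<\delta\le\eta^2$ with $\eta\le\min(1,\varrho/2)$, and assume $\nu\le\eta^2$. The constants in this step do not depend on these parameters. Define $B_k$ and $M^k$ by (3.1), starting from
$$B_0=\bigcup_{j\le K}\{\chi^j>\eta\}.$$
For suitable $\eta$ and $\delta$, we prove by induction on $k\le K$ that
$$\max_{j\le k}\mu(u^j)\le\eta^2\quad\text{a.s. outside }B_k.\tag{4.8}$$
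This holds for $k=0$, because $\mu(u^0)=0$. Assume it for $k-1$, and set
$$D(t)^2=\eta^2+R^k(t)+M^{k-1}(t).$$
For $j\le K$ we have $\mathbb E_t(\chi^j)^2\le\eta^2+M^0(t)$. Hence $s_j\le CD(t)^2$ for $1\le j\le k-1$, and (4.7) gives $e_j\le CD(t)^2$ for $0\le j\le k-1$. Using (4.2) and the Lipschitz properties of $P$ and $Y$, we obtain, for $1\le j\le k$,
$$|p^{j-1}(t)-\bar p(t)|\le C\,\mathbb E_t\big[\chi^{j-1}+\sqrt\nu+\|w^{j-1}\|_1\big]\le CD(t),$$
$$1\wedge|y^j(t)-\bar y(t)|\le\mathbb E_t\chi^j+C\int_0^t|w^j|\,ds\le CD(t).$$
By (4.3), there is a constant $C_1\ge\gamma$ such that
$$|G^j-\nabla_uH(\bar y,u^j,\bar p)|\le C_1D\qquad(1\le j\le k)$$
for a.a. $(t,\omega)$. Fix such a point and put $\zeta=C_1D/\gamma\ge\eta$.

Suppose first that $\zeta\le\varrho/2$. If $|w^{j-1}|\le\zeta$, then $|w^j|<\varrho$ by (4.6). Lemma 4.1(b) and (4.6) then give
$$(1+\gamma\varepsilon_j)|w^j|\le|w^{j-1}|+\varepsilon_jC_1D\le(1+\gamma\varepsilon_j)\zeta .$$
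Thus $|w^j|\le\zeta$ for all $j\le k$. If instead $\zeta>\varrho/2$, then $|w^j|\le2\zeta\operatorname{diam}(U_{ad})/\varrho$. In both cases, with a constant $\Lambda$ depending only on the data,
$$Q^k(t)\le\Lambda\Big(\eta^2+\int_0^tQ^kds+M^{k-1}(t)\Big)\quad\text{for a.a. }(t,\omega).\tag{4.9}$$

Outside $B_k$ we have $\int_0^TM^{k-1}\le\delta\le\eta^2$. Gronwall's lemma then gives $R^k(T)\le\Lambda e^{\Lambda T}(T+1)\eta^2$. We now fix $\eta$, and then $\delta$, so that
$$\Lambda\eta^2\big(1+\Lambda e^{\Lambda T}(T+1)\big)\le\varrho^2/2,\qquad \delta=\eta^2\min\{1,\varrho^2/(2\Lambda)\}.$$
By (4.9), outside $B_k$ the inequality $Q^k(t)>\varrho^2$ forces $M^{k-1}(t)>\varrho^2/(2\Lambda)$. Therefore
$$\max_{j\le k}\mu(u^j)\le\frac{2\Lambda}{\varrho^2}\int_0^TM^{k-1}dt\le\eta^2\quad\text{a.s. outside }B_k,\tag{4.10}$$
which completes the induction.

*Step 3: conclusion.* Set
$$\kappa_1=c_0\eta^2/2,\qquad \kappa=\tfrac12\kappa_1\min(1,\delta/T),\qquad K=\lfloor e^{\kappa/\nu}\rfloor.$$
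For small $\nu$, (4.1) gives $\mathbb P(B_0)\le2n(K+1)e^{-2\kappa_1/\nu}<e^{-\kappa_1/\nu}\le 1/e$. By Lemma 3.1, again for small $\nu$,
$$\mathbb P(B_K)\le e\,(e\kappa_1/\nu)^{T/\delta}e^{-\kappa_1/(2\nu)}\le\nu .$$
The first inequality in (4.10), with $k=K$, now gives $\mathbb E\mu(u^j)\le C\,\mathbb P(B_K)\le C\nu$ for $j\le K$. At $t=0$ we thus have $s_j\le C\nu$, and (4.7) becomes (4.4).

The standard estimate $\mathbb E\|y-Y[u]\|_\infty\le C\sqrt\nu$ gives $|J_\nu(u)-\mathbb EJ_0(u)|\le C\sqrt\nu$ for all $u\in\mathcal U$. For $u\in\mathcal U_0$, replacing $u$ by $\bar u$ where $|u-\bar u|>\varrho$ and using Remark 2.1(i) gives $J_0(u)\ge J_0(\bar u)-C\mu(u)$. Hence $J_\nu(u^k)\ge J_0(\bar u)-C\sqrt\nu$. Since $\inf_{\mathcal U} J_\nu\le\inf_{\mathcal U_0} J_0+C\sqrt\nu$, we obtain (4.5). $\square$

**Remark 4.4.** The proof applies without change if $y^k$ is replaced by $y^{k-1}$ in (1.4), as in the modified method of successive approximations of [19].

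## 5. Rate of escape

We now take $n=m=r=1$, $U_{ad}=[0,1]$, any $\nu>0$, and
$$dy=u\,dt+\sqrt\nu\,dW,\quad y(0)=0,\qquad J_\nu(u)=\mathbb E\Big[\int_0^T\tfrac12u^2dt+g(y(T))\Big].\tag{5.1}$$

**(H3)** We have $g(y)=-\int_0^y\phi$, where $\phi$ is Borel and $\mathbf 1_{[a_+T,\infty)}\le\phi\le\mathbf 1_{[a_-T,\infty)}$ for some $0<a_-\le a_+<1/2$.

The control $u\equiv0$ is a local minimizer of $J_0$. If $\phi$ is smooth, (H1) holds, and (H2) holds with $\bar u=0$, $\gamma=1$ and any $\varrho<a_-$. By Jensen's inequality it suffices to compare constant controls, and one finds that $u\equiv1$ is the global minimizer, with $J_0(1)\le J_0(0)-(\frac12-a_+)T$.

Here $p^k(t)=-\mathbb E_t\phi(y^k(T))$. Starting from the local minimizer, the algorithm reads
$$u^0=0,\qquad u^k(t)=(1-\theta_k)u^{k-1}(t)+\theta_k\,\mathbb E_t\phi(y^{k-1}(T)),\qquad\theta_k=\frac{\varepsilon_k}{1+\varepsilon_k}.\tag{5.2}$$
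This makes sense for all steps, and we take it as the definition when $\phi$ is not smooth.

The escape time is governed by the equation
$$\tfrac12\Theta''+(b-v)\Theta'=0,\qquad b(\xi)=c\int_{-\infty}^\xi e^{c(s-\xi)}\Theta(s)\,ds.\tag{5.3}$$
It describes the travelling waves of a viscous Burgers equation in which the velocity is replaced by a one-sided average.

**Lemma 5.1.** *For every $c>0$ there is a unique $v=v(c)$ for which (5.3) has a solution with $\Theta'>0$, $\Theta(-\infty)=0$ and $\Theta(+\infty)=1$. There is such a solution with $\Theta'\le1$, and*
$$\frac{c}{2(c+2v)}\le v<\frac12,\qquad v^2\le c,\qquad c\big(\tfrac12-v\big)\le\tfrac16,\qquad\lim_{c\to\infty}c\big(\tfrac12-v(c)\big)=\tfrac16 .$$

*Proof. Existence.* For $v>0$, consider the equation
$$\Theta(\xi)=\int_{-\infty}^\xi\exp\Big(2vs-2\int_{-\infty}^sb\Big)ds.$$
Its Picard iterates $\Theta_i$, starting from $\Theta_0=0$, are nonnegative. They satisfy $|\Theta_i-\Theta_{i-1}|\le A_ie^{2iv\xi}$, where $A_1=1/(2v)$ and $A_{i+1}=A_i/(2v^2i(i+1))$. They therefore converge to a solution of (5.3) with $\Theta'>0$ and $\Theta(-\infty)=\Theta'(-\infty)=0$. The convergence is uniform for $\xi$ bounded above and $v$ in compact subsets of $(0,\infty)$.

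The increasing function $b$ exceeds $v$ at some point, since otherwise $\Theta$ would be convex and $b$ unbounded. Beyond that point $\Theta'$ decays exponentially, locally uniformly in $v$. Hence $\rho(v)=\Theta(+\infty)$ is finite and continuous in $v$. Integrating (5.3) gives
$$\Theta'(\xi)=2\int_{-\infty}^\xi(v-b)\,d\Theta=2\int_\xi^\infty(b-v)\,d\Theta,\qquad\int b\,d\Theta=v\rho.\tag{5.4}$$
In particular $\Theta'\le2v\Theta$, whence $\frac c{c+2v}\Theta\le b<\Theta$. Integrating against $d\Theta$, we get $2v<\rho(v)\le2v(1+2v/c)$. So $\rho(v)=1$ for some $v$. For this $v$, the first pair of inequalities in the statement holds, and $\Theta'\le1$.

*Uniqueness.* For any solution, $(\log\Theta')'=2(v-b)$ is decreasing and $\Theta'$ is integrable. Hence $0<v<1$, $\log\Theta\sim2v\xi$ at $-\infty$, and $\log(1-\Theta)\sim-2(1-v)\xi$ at $+\infty$. Suppose that $\Theta_1,\Theta_2$ are solutions with speeds $v_1<v_2$. Then $\Theta_2^{-1}-\Theta_1^{-1}$ tends to $+\infty$ at both ends of $(0,1)$, so it attains its minimum. After a translation, $\Theta_2\le\Theta_1$ with equality at some point. At that point $\Theta_1'=\Theta_2'$, $\Theta_1''\ge\Theta_2''$ and $b_1\ge b_2$. Equation (5.3) gives $v_1\ge v_2$, a contradiction.

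*Remaining bounds.* Note that $b'=c(\Theta-b)\le c\Theta$. On $\{b<v\}$, (5.4) gives $\Theta'\ge2(v-b)\Theta\ge2(v-b)b'/c$. Integrating over this half-line yields $v^2\le c$.

Since $\Theta'=b'+b''/c$ and $b'(\pm\infty)=0$, we have
$$c\big(\tfrac12-v\big)=c\int(\Theta-b)\,d\Theta=\int b'\Theta'd\xi=\int(b')^2d\xi\le\int(\Theta')^2d\xi .$$
The inequality holds because $b'$ is an average of translates of $\Theta'$. Under the probability measure $d\Theta$, (5.4) and Fubini's theorem give
$$\int b'\Theta'd\xi=2\operatorname{Var}(b),\qquad \int(\Theta')^2d\xi=2\operatorname{Cov}(b,\Theta).$$
By the Cauchy–Schwarz inequality, $\operatorname{Var}(b)\le\operatorname{Var}(\Theta)=1/12$. Finally, $0\le\Theta-b=b'/c\le1/c$, so $\operatorname{Var}(b)\to1/12$ as $c\to\infty$. $\square$

Define $I$ on $[0,1/2]$ by (1.5). It is finite, convex and lower semicontinuous, hence continuous. Lemma 5.1 gives
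$$I(\tfrac12)=\tfrac16,\qquad \tfrac4{27}a^3\le I(a)\le4a^3.\tag{5.5}$$
For the lower bound, use $v\le\sqrt c$ with $c=4a^2/9$. For the upper bound, use $c\le4v^2/(1-2v)$ and $a-v\le a(1-2v)$.

We shall compare (5.2) with the *threshold iteration*
$$U^0=0,\qquad X^k(t)=x+W(t)+\int_0^tU^kds,\qquad U^{k+1}(t)=\mathbb P(X^k(T)\ge0\,|\,\mathcal F_t).$$
Each $U^k$ is a martingale, and we set $\Pi_k(T,x)=U^k(0)$. By induction, $U^k$ and $X^k$ are nondecreasing in $k$ and in $x$. Moreover, for $h<T$, $z\in\mathbb R$ and $i,j\geq 0$,
$$U^{j+i}(h)\ge\Pi_i(T-h,z)\quad\text{a.s. on }\{X^j(h)\ge z\}.\tag{5.6}$$
Indeed, let $\tilde U^i$ be the threshold iteration on $[h,T]$ with initial state $z$ and noise $W-W(h)$. The event in (5.6) belongs to $\mathcal F_h$, and on it $X^{j+i}(h)\ge z$ for all $i$. Induction on $i$ gives $U^{j+i}\ge\tilde U^i$ on this event throughout $[h,T]$.

Now let $\Theta$ be a bounded increasing solution of (5.3) with $\Theta(-\infty)=0$. Given $s,\lambda\in\mathbb R$, define
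$$S^k(t)=\sum_{j=0}^{k-1}\exp\big(c(X^j(t)-x-st)-\lambda\big),\qquad\xi^k=\frac1c\log S^k,\qquad\xi^0=-\infty.\tag{5.7}$$
All the $X^j$ are driven by the same noise. Hence, for $k\ge1$,
$$d\xi^k=(\beta^k-s)\,dt+dW,\qquad \beta^k=\sum_{j<k}\frac{S^{j+1}-S^j}{S^k}\,U^j,$$
and Itô's formula with (5.3) gives
$$d\Theta(\xi^k)=\Theta'(\xi^k)\big[(\beta^k-b(\xi^k)+v-s)\,dt+dW\big].\tag{5.8}$$
A change of variables shows that $b(\xi^k)$ is the mean of $z\mapsto\Theta(c^{-1}\log z)$ over $[0,S^k]$. Comparing it with its left Riemann sum, we get
$$0\le b(\xi^k)-\sum_{j<k}\frac{S^{j+1}-S^j}{S^k}\,\Theta(\xi^j)\le\frac{\max_{j<k}(S^{j+1}-S^j)}{S^k}\,\Theta(\xi^k).\tag{5.9}$$

**Lemma 5.2.** *If $0<a<1/2$ and $\alpha<I(a)$, then $\sup_{k\le e^{\alpha T}}\Pi_k(T,-aT)\to0$ as $T\to\infty$.*

*Proof.* If $\Theta$ solves (5.3) with parameters $(c,v)$, then $\rho\,\Theta(\rho\,\cdot)$ solves it with parameters $(\rho c,\rho v)$. Taking $\rho>1$ close to $1$ and translating, we find an increasing solution with $\Theta(-\infty)=0$, $\Theta(0)=1$ and $c(a-v)>\alpha$. Use it in (5.7), with $s=v$ and $\lambda=-c(x+vT)$.

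We claim that $U^k\le\Theta(\xi^k)$, which is trivial for $k=0$. If the claim holds for all $j<k$, then $\beta^k\le b(\xi^k)$ by (5.9). By (5.8), $\Theta(\xi^k)$ is a bounded supermartingale. Since $\xi^k(T)\ge X^{k-1}(T)$, we have $\Theta(\xi^k(T))\ge U^k(T)$. As $U^k$ is a martingale, the claim follows.

At $t=0$ it reads $\Pi_k(T,x)\le\Theta(x+vT+c^{-1}\log k)$. For $x=-aT$ and $k\le e^{\alpha T}$, the argument of $\Theta$ tends uniformly to $-\infty$. $\square$

For the opposite inequality we use the same process as a subsolution, on an initial interval $[0,h]$.

**Lemma 5.3.** *Let $c>0$, let $\Theta$ and $v=v(c)$ be as in Lemma 5.1, and let $0<\delta<1/2$. Take $s=v-2\delta$ in (5.7). There is $z_1>0$, depending only on $c$, $\Theta$ and $\delta$, with the following property. Let $0<h\le T$, $K\ge1$ and $A=\{\sup_{t\le h}|W(t)|<2h\}$. Suppose that*

(i) *$e^{4ch-\lambda}\le z_1$;*

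(ii) *a.s. on $A$, for each $1\le k\le K$, either $U^k(h)\ge1-\delta$ or $S^k(h)\le z_1$.*

*Then $\Pi_K(T,x)\ge\Theta\big((\log K-\lambda)/c\big)-\delta-2e^{-h}$.*

*Proof.* Choose $z_0>0$ with $\Theta(c^{-1}\log z_0)\le\delta$, and put $z_1=\delta z_0$. Let $Z(t)=e^{h-t}\,\mathbb P(A^c|\mathcal F_t)$. This process has drift $-Z$, and $Z(0)\le2e^{-h}$. We prove by induction on $k\le K$ that
$$U^k\ge\Theta(\xi^k)-\delta-Z\quad\text{on }[0,h].\tag{5.10}$$
The case $k=0$ is clear. Suppose that (5.10) holds for all $j<k$.

If $|W(t)|<2h$, then (i) shows that all increments $S^{j+1}(t)-S^j(t)$ are at most $z_1$. The right side of (5.9) is then at most $\delta$, as one sees by distinguishing the cases $S^k\le z_0$ and $S^k>z_0$. Hence
$$\beta^k\ge b(\xi^k)-2\delta-Z .$$
If $|W(t)|\ge2h$, the same inequality holds because $Z(t)\ge1$.

By (5.8) and $\Theta'\le1$, the drift of $\Theta(\xi^k)$ is at least $-Z$. So $\Theta(\xi^k)-Z$ is a bounded submartingale on $[0,h]$. Inequality (5.10) holds at time $h$, by (ii) on $A$ and because $Z(h)=1$ on $A^c$. Since $U^k$ is a martingale, it holds on all of $[0,h]$. Take $k=K$ and $t=0$. $\square$

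**Lemma 5.4.** *If $0<a<1/2$ and $\alpha>I(a)$, then $\Pi_{\lceil e^{\alpha T}\rceil}(T,-aT)\to1$ as $T\to\infty$.*

*Proof.* For $a\in(0,1/2)$, let $\bar I(a)\in[0,\infty]$ be the infimum of the $\alpha>0$ for which the conclusion holds. By monotonicity of $\Pi$, the conclusion holds for every $\alpha>\bar I(a)$, and $\bar I$ is nondecreasing. We must show that $\bar I\le I$. Throughout, $x=-aT$.

*Step 1: $\bar I$ is finite.* By Lemma 5.1 there is $c$ with $v=v(c)>a$. Let $0<3\delta<v-a$, and apply Lemma 5.3 with
$$h=T,\qquad K=\lceil e^{5cT}\rceil,\qquad\lambda=(5-\delta)cT.$$
Condition (i) holds for large $T$. If $1\le k\le K$ and $U^k(T)<1$, then $X^j(T)<0$ for all $j<k$, so
$$S^k(T)\le Ke^{c(a-v+2\delta)T-\lambda}\le2e^{c(a-v+3\delta)T}\to0 .$$
Thus (ii) also holds for large $T$, and $\liminf\Pi_K(T,x)\ge1-\delta$. As $\delta$ is arbitrarily small, $\bar I(a)\le5c$.

*Step 2: $\bar I(a)\le I(a)$ wherever $\bar I$ is differentiable.* Suppose on the contrary that $d=\bar I(a)-I(a)>0$ at such a point. Choose $\eta>0$ so small that $c=\bar I'(a)+\eta>0$ satisfies $(4+c)\eta\le d/8$, and let $v=v(c)$. Choose a finite set $\mathcal Z\subset[-2,3]$ such that the intervals $[\zeta,\zeta+\eta]$, $\zeta\in\mathcal Z$, cover $[-2,3]$.

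For small $\tau>0$, put $a_\zeta=(a-\zeta\tau)/(1-\tau)$. Then
$$(1-\tau)\bar I(a_\zeta)=\bar I(a)+\tau\big(\bar I'(a)(a-\zeta)-\bar I(a)\big)+o(\tau).$$
Since $|a-\zeta|\le3$ and $\bar I(a)>0$, we can fix $\tau\in(0,1)$ such that $(4c+d/2)\tau<\bar I(a)$ and, for all $\zeta\in\mathcal Z$, we have $a_\zeta\in(0,1/2)$ and
$$(1-\tau)\bar I(a_\zeta)<\alpha_\zeta:=\bar I(a)+\tau\big(c(a-\zeta)-\bar I(a)+4\eta\big).$$
Let $0<\delta<1/2$ satisfy $2c\delta\le d/8$. We apply Lemma 5.3 with
$$h=\tau T,\qquad\lambda=\bar I(a)T-dh/2,\qquad K=\lceil e^{\alpha' T}\rceil,\qquad\alpha'=\bar I(a)-d\tau/4>0 .$$
Condition (i) holds for large $T$ by the choice of $\tau$.

To check (ii), put $N_\zeta=\lceil e^{\alpha_\zeta T}\rceil$ and note that $x+\zeta h=-a_\zeta(T-h)$. By the definition of $\bar I$, for large $T$,
$$\Pi_{N_\zeta}(T-h,x+\zeta h)\ge1-\delta\qquad\text{for all }\zeta\in\mathcal Z.$$
Suppose that $A$ occurs and $U^k(h)<1-\delta$. By (5.6), every $j$ with $X^j(h)\ge x+\zeta h$ satisfies $j+N_\zeta>k$. Hence there are at most $e^{\alpha_\zeta T}$ such indices $j<k$. On $A$, every $X^j(h)-x$ lies in $[-2h,3h]$. Grouping the terms of $S^k(h)$ according to $\mathcal Z$, we get
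$$\begin{aligned}S^k(h)&\le\sum_{\zeta\in\mathcal Z}\exp\big(\alpha_\zeta T+c(\zeta+\eta-v+2\delta)h-\lambda\big)\\&=|\mathcal Z|\exp\Big(h\big[c(a-v)-\bar I(a)+(4+c)\eta+2c\delta+d/2\big]\Big)\le|\mathcal Z|\,e^{-dh/4},\end{aligned}$$
where we used $c(a-v)\le I(a)$. So (ii) holds for large $T$.

Since $\log K-\lambda\ge dh/4\to\infty$, Lemma 5.3 gives $\liminf\Pi_K(T,x)\ge1-\delta$. The number $\alpha'$ does not depend on $\delta$, so $\bar I(a)\le\alpha'<\bar I(a)$, which is absurd.

*Step 3.* A finite monotone function is differentiable almost everywhere, so $\bar I\le I$ on a dense set. As $\bar I$ is nondecreasing and $I$ is continuous, $\bar I\le I$ on all of $(0,1/2)$. $\square$

We can now determine the escape time.

**Theorem 5.5** (Arrhenius law). *Fix $0<a_-\le a_+<1/2$, $\underline\varepsilon>0$, $\alpha_-<I(a_-)$ and $\alpha_+>I(a_+)$. As $T/\nu\to\infty$, the iterates (5.2) satisfy*
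$$\sup_{k\le e^{\alpha_-T/\nu}}\frac{\|u^k\|^2}T\to0,\qquad\qquad\sup_{k\ge e^{\alpha_+T/\nu}}\frac{\|u^k-1\|^2}T\to0,$$
*uniformly over all $\phi$ satisfying* (H3) *and all step sequences with $\varepsilon_k\ge\underline\varepsilon$.*

*Proof.* Replacing $y(t)$ by $y(\nu t)/\nu$ changes $(\nu,T)$ into $(1,T/\nu)$ and preserves (H3) and (5.2). We may therefore assume that $\nu=1$ and $T\to\infty$.

Let $U^k$ be the threshold iteration with $x=-a_-T$. If $u^{k-1}\le U^{k-1}$, then
$$u^k\le(1-\theta_k)U^{k-1}+\theta_kU^k\le U^k.$$
Hence $\|u^k\|^2\le T\,\Pi_k(T,-a_-T)$, and Lemma 5.2 gives the first limit.

For the second, take $\rho<1$ so close to $1$ that $a_+/\rho<1/2$ and $I(a_+/\rho)<\alpha_+$. Choose an integer $L$ with $(1+\underline\varepsilon)^{-L}\le1-\rho$, and define
$$V^0=0,\qquad V^{i+1}(t)=\rho\,\mathbb P\Big(W(T)+\int_0^TV^ids\ge a_+T\,\Big|\,\mathcal F_t\Big).$$
We claim that $u^k\ge V^i$ for all $k\ge iL$. This is clear for $i=0$. If it holds for $i$, then $\mathbb E_t\phi(y^k(T))\ge V^{i+1}(t)/\rho$ for all $k\ge iL$. Iterating (5.2) gives, for $k\ge(i+1)L$,
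$$u^k\ge\big(1-(1+\underline\varepsilon)^{-L}\big)V^{i+1}/\rho\ge V^{i+1}.$$
This proves the claim.

By Brownian scaling, $t\mapsto V^i(t/\rho^2)/\rho$ is the threshold iteration with horizon $T'=\rho^2T$ and initial state $-(a_+/\rho)T'$. Consequently,
$$\frac{\|u^k-1\|^2}T\le\frac1T\,\mathbb E\int_0^T(1-u^k)\,dt\le1-\rho\,\Pi_{\lfloor k/L\rfloor}\big(T',-(a_+/\rho)T'\big).$$
For large $T$ and $k\ge e^{\alpha_+T}$, we have $\lfloor k/L\rfloor\ge\lceil e^{\alpha_+T'}\rceil$. By Lemma 5.4, the right side tends to $1-\rho$, uniformly in such $k$. Let $\rho\uparrow1$. $\square$

Since $|J_\nu(u)-\mathbb EJ_0(u)|\le\sqrt{\nu T}$, the optimality gap $J_\nu(u^k)-\inf J_\nu$ is at least $(\frac12-a_+-o(1))T$ in the first range of indices. It is $o(T)$ in the second.

**Corollary 5.6.** *Let the steps be bounded below by a fixed positive constant, and let $N$ be the first index with $\|u^N\|^2\ge T/2$.*

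(a) *If $T$ and $\phi$ are fixed and satisfy* (H3)*, then*
$$T\,I(a_-)\le\liminf_{\nu\to0}\nu\log N\le\limsup_{\nu\to0}\nu\log N\le T\,I(a_+).$$
*In particular, $\nu\log N\to T\,I(a)$ when $g(y)=-(y-aT)^+$ with $0<a<1/2$.*

(b) *Let $\nu=1$, $0<a<1/2$ and $\phi(y)=\phi_0(y-aT)$. Here $\phi_0:\mathbb R\to[0,1]$ is a fixed smooth function, equal to $0$ near $-\infty$ and to $1$ near $+\infty$. Then $T^{-1}\log N\to I(a)$ as $T\to\infty$.*

*Proof.* Part (a) follows directly from Theorem 5.5. In (b), for any small $\eta>0$, assumption (H3) holds with $a_\pm=a\pm\eta$ once $T$ is large. We conclude by Theorem 5.5 and the continuity of $I$. $\square$

**Remark 5.7.** The slowness comes from freezing the adjoint state as a *process*. Suppose that $\phi$ is smooth, and freeze the adjoint state as a *function of the state* instead, as in the Markovian iteration of [3]. That is, set $\psi^0=0$ and
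$$\psi^{k+1}(t,z)=\mathbb E[\phi(y(T))\,|\,y(t)=z],\qquad dy=\psi^k(s,y)\,ds+\sqrt\nu\,dW.$$
The optimal feedback $\psi^*$ takes values in $[0,1]$ and solves
$$\partial_t\psi+\psi\,\partial_z\psi+\tfrac\nu2\partial_{zz}\psi=0,\qquad \psi(T,\cdot)=\phi,$$
so it is a fixed point of this map. Put $D_k(t)=\sup_z|\psi^k(t,z)-\psi^*(t,z)|^2$. Girsanov's theorem and Pinsker's inequality give $D_{k+1}(t)\le(4\nu)^{-1}\int_t^TD_k\,ds$; see [9] for a related use of a change of measure. Hence
$$D_k\le\frac{(T/4\nu)^k}{k!}\le4^{-k}\qquad\text{for }k\ge eT/\nu .$$
On the same problem, the feedback iteration thus reaches any fixed accuracy in $O(T/\nu)$ steps, whereas the Sakawa–Shindo algorithm needs exponentially many.

## References

[1] A. Angiuli, C. V. Graves, H. Li, J.-F. Chassagneux, F. Delarue and R. Carmona. Numerical probabilistic approach to MFG. arXiv:1805.02406.

[2] G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.*, 4:271–283, 1991.

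[3] C. Bender and J. Zhang. Time discretization and Markovian iteration for coupled FBSDEs. *Ann. Appl. Probab.*, 18:143–177, 2008.

[4] J. F. Bonnans. On an algorithm for optimal control using Pontryagin's maximum principle. *SIAM J. Control Optim.*, 24:579–588, 1986.

[5] J. F. Bonnans, J. Gianatti and F. J. Silva. On the convergence of the Sakawa-Shindo algorithm in stochastic control. *Math. Control Relat. Fields*, 2016. doi:10.3934/mcrf.2016008.

[6] K. Burdzy, D. M. Frankel and A. Pauzner. Fast equilibrium selection by rational players living in a changing world. *Econometrica*, 69:163–189, 2001.

[7] F. Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. *Stochastic Process. Appl.*, 99:209–286, 2002.

[8] F. Delarue and R. Foguen Tchuendom. Selection of equilibria in a linear quadratic mean-field game. *Stochastic Process. Appl.*, 130:1000–1040, 2020.

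[9] F. Delarue and A. Vasileiadis. Exploration noise for learning linear-quadratic mean field games. arXiv:2107.00839.

[10] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Third edition, Springer, 2012.

[11] M. Hutzenthaler, T. Kruse and T. A. Nguyen. On the speed of convergence of Picard iterations of backward stochastic differential equations. arXiv:2107.01840.

[12] S. Ji and X. Liu. Soft-update MSA for nonconvex stochastic optimal control: theory and algorithms. arXiv:2610.30585.

[13] S. Ji and R. Xu. Global convergence of successive approximations for non-convex stochastic optimal control problems. arXiv:2207.01876.

[14] A. Kajii and S. Morris. The robustness of equilibria to incomplete information. *Econometrica*, 65:1283–1309, 1997.

[15] B. Kerimkulov, D. Šiška and Ł. Szpruch. A modified MSA for stochastic control problems. *Appl. Math. Optim.*, 84:3417–3436, 2021.

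[16] L. Mazliak. An algorithm for solving a stochastic control problem. *Stochastic Anal. Appl.*, 14:513–533, 1996.

[17] C. Reisinger, W. Stockinger and Y. Zhang. Linear convergence of a policy gradient method for some finite horizon continuous time control problems. *SIAM J. Control Optim.*, 61:3526–3558, 2023.

[18] Y. Sakawa and Y. Shindo. On global convergence of an algorithm for optimal control. *IEEE Trans. Automat. Control*, 25:1149–1153, 1980.

[19] D. Sethi and D. Šiška. The modified MSA, a gradient flow and convergence. arXiv:2212.05784.
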